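# A SHORT PROOF OF THE ALTERNATIVE FOR HIDDEN POSITIVE ROW DIAGONALLY DOMINANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris proved that, for a real square matrix $A$, either $AC=B$ for some strictly row diagonally dominant $B$ and $C$ with positive diagonals, or a certain pair of matrices certifies that this is impossible. A short proof is given that uses only calculus. One explicit function is considered. If it attains a minimum, then its critical point equation is $AC=B$, and if it does not, then a limiting direction gives the certificate. No separation theorem or description of extreme rays is needed. In addition, Kershaw's $4\times4$ positive definite matrix is shown to have a certificate with entries $0,\pm1$.

**Key words.** Diagonal dominance, Theorems of the alternative, Factorization of matrices, P-matrices.

**AMS subject classifications.** 15A23, 15A39, 15A48.

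## 1. Introduction and Terminology

All matrices in this note are real and $n\times n$, with $n\ge1$. Call $X=(x_{ij})$ *positive row diagonally dominant*, or *prdd*, if

$$x_{ii}>\sum_{j\ne i}|x_{ij}|\qquad(i=1,\dots,n).$$

A matrix $A$ is *hidden prdd*, or *hprdd*, if $AC=B$ for some prdd matrices $B$ and $C$. By a *certificate* for $A$ we mean a pair $(R,S)\ne(0,0)$ such that

$$R+A^TS=0,\qquad r_{ii}\ge|r_{ij}|,\qquad s_{ii}\ge|s_{ij}|\qquad(1\le i,j\le n).$$

We write $\langle X,Y\rangle=\sum_{i,j}x_{ij}y_{ij}$ and $\|X\|=\langle X,X\rangle^{1/2}$. Note that $\langle X,A^TY\rangle=\langle AX,Y\rangle$.

Tsatsomeros [9] showed that the principal minors of an hprdd matrix are positive. Morris [4] gave a linear program that recognizes hprdd matrices, proved that a matrix is hprdd exactly when it has no certificate, and found by computer a positive definite matrix that is not hprdd. The class is studied further in [5].

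Our point of comparison is the proof in [4]. It starts from the extreme rays of the closed cone of weakly dominant pairs $(C,B)$; see [1] for cones of this kind. It then separates the interior of that cone from the subspace $AC=B$, using [6, Theorem 11.2] or Stiemke's theorem [8]. Finally, it translates the position of the separating hyperplane into conditions on $R$ and $S$.

The proof in Sections 2 and 3 has none of these steps. It rests on the inequality $\cosh t>|\sinh t|$, which makes the negative gradient of a suitable function prdd at every point. Apart from differentiation, it uses only the compactness of closed bounded sets.

The device of proving a theorem of the alternative by minimizing a sum of exponentials is well known. It appears, for instance, in the treatment of Gordan's theorem by Borwein and Lewis [2, Section 2.2] and in Rogers's work on arbitrage [7]. What is added here is a choice of function for which the factors $B$ and $C$, and their dominance, can be read directly from the derivative.

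Section 4, which is not needed for the proof, recovers the linear program of [4] and replaces the computer-generated example by the matrix

$$\begin{bmatrix}3&-2&0&2\\-2&3&-2&0\\0&-2&3&-2\\2&0&-2&3\end{bmatrix}.\tag{1.1}$$

## 2. The Factorization

For a matrix $X$, define

$$f(X)=\sum_{i,j}e^{-x_{ii}}\cosh x_{ij},$$

and let $G(X)$ be the matrix with entries $g_{ij}=-\partial f/\partial x_{ij}$. Thus

$$g_{ii}=e^{-x_{ii}}\Big(\sum_j\cosh x_{ij}-\sinh x_{ii}\Big),\qquad g_{ij}=-e^{-x_{ii}}\sinh x_{ij}\quad(j\ne i).$$

The matrix $G(X)$ is prdd for every $X$, because

$$g_{ii}-\sum_{j\ne i}|g_{ij}|\ \ge\ e^{-x_{ii}}\sum_j\big(\cosh x_{ij}-|\sinh x_{ij}|\big)\ >\ 0.$$

Now fix $A$, and consider, on the space of all matrices $S$, the function

$$F(S)=f(S)+f(-A^TS).$$

By the chain rule, its gradient is $A\,G(-A^TS)-G(S)$. If $F$ attains a minimum at $S$, this gradient is zero. The prdd matrices

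$$C=G(-A^TS),\qquad B=G(S)$$

then satisfy $AC=B$, so $A$ is hprdd.

## 3. The Certificate

Suppose instead that $F$ does not attain a minimum. Then the nonempty closed set $\{S:F(S)\le F(0)\}$ is unbounded, since a minimum of $F$ over this set would be a global minimum. Choose $S_k$ in this set with $\|S_k\|\to\infty$. After passing to a subsequence, $S_k/\|S_k\|$ converges to a matrix $S$ of norm $1$.

All terms of $F(S_k)$ are positive, so each is at most $F(0)$. Since $e^{|t|}\le2\cosh t$, both $X=S_k$ and $X=-A^TS_k$ satisfy

$$|x_{ij}|-x_{ii}\le\log\big(2F(0)\big)\qquad(1\le i,j\le n).$$

Divide by $\|S_k\|$ and let $k\to\infty$. With $R=-A^TS$, we obtain $|s_{ij}|\le s_{ii}$ and $|r_{ij}|\le r_{ii}$. Hence $(R,S)$ is a certificate.

It remains to see that an hprdd matrix cannot have a certificate. If $AC=B$ with $B$ and $C$ prdd, and $(R,S)$ is a certificate, then

$$0=\langle C,R+A^TS\rangle=\langle C,R\rangle+\langle B,S\rangle\ \ge\ \sum_ir_{ii}\Big(c_{ii}-\sum_{j\ne i}|c_{ij}|\Big)+\sum_is_{ii}\Big(b_{ii}-\sum_{j\ne i}|b_{ij}|\Big).$$

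The expressions in parentheses are positive, and the $r_{ii}$ and $s_{ii}$ are nonnegative. So all $r_{ii}$ and $s_{ii}$ are zero, which forces $R=S=0$, a contradiction. This completes the proof of the following result, which is Theorem 3.1 of [4].

**Theorem 3.1.** *For every real $n\times n$ matrix $A$, one and only one of these statements is true:*

1. *$AC=B$ for some prdd matrices $B$ and $C$.*
2. *Some pair $(R,S)\ne(0,0)$ of real $n\times n$ matrices has $R+A^TS=0$, with $r_{ii}\ge|r_{ij}|$ and $s_{ii}\ge|s_{ij}|$ for all $1\le i,j\le n$.*

The proof also shows that the first statement holds exactly when $F$ attains a minimum.

## 4. The linear program and a positive definite example

Let $n\ge2$. Given numbers $p_{ij}$ and $q_{ij}$ for $i\ne j$, let $M(p,q)$ be the matrix with off-diagonal entries $p_{ij}-q_{ij}$ and diagonal entries $\sum_{j\ne i}(p_{ij}+q_{ij})$. If all these numbers are positive, then $M(p,q)$ is prdd. Conversely, let $X$ be prdd and put $d_i=x_{ii}-\sum_{j\ne i}|x_{ij}|$. Then $X=M(p,q)$ for the positive numbers

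$$p_{ij}=\max(x_{ij},0)+\frac{d_i}{2n-2},\qquad q_{ij}=\max(-x_{ij},0)+\frac{d_i}{2n-2}.$$

The factors $B$ and $C$ may be multiplied by a common positive scalar. Therefore $A$ is hprdd if and only if the system

$$C=M(p,q),\qquad AC=M(p',q'),\qquad p_{ij},\,q_{ij},\,p'_{ij},\,q'_{ij}\ge1\quad(i\ne j)$$

has a solution. This is the system of [4], with $2n^2$ equations in $n^2+4n(n-1)=5n^2-4n$ unknowns.

The matrix (1.1) was introduced by Kershaw [3] to show that incomplete Cholesky factorization can break down. It equals $A=3I-2K$, where

$$K=\begin{bmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{bmatrix}$$

is symmetric and satisfies $K^2=2I$. Each eigenvalue of $A$ is therefore one of the positive numbers $3\pm2\sqrt2$, so $A$ is positive definite. Moreover,

$$A^T(I+K)=3I+K-2K^2=-(I-K).$$

The matrices $R=I-K$ and $S=I+K$ have unit diagonals and entries in $\{0,\pm1\}$, so they form a certificate. By Theorem 3.1, $A$ is not hprdd.

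This example has the same order as the one in [4], and it is symmetric. It has no bearing on the questions about $3\times3$ matrices and about transposes that are raised at the end of that paper.
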